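# ON THE LIMITS OF IMPROVING KERNEL-BASED TESTS IN NON-GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ermakov showed that, with Gaussian errors, the $L_2$-norm of a kernel estimator gives an asymptotically minimax test against alternatives separated from the hypothesis in the same kernel seminorm. We ask how far this test can be improved when the errors have another known law, with unit variance and finite fourth moment. The design is equidistant, the bandwidth satisfies $h\to0$ and $nh\to\infty$, and the signal need not be smooth. The test is asymptotically minimax only for Gaussian errors. For lattice laws, for log-Lipschitz densities on the line or a half-line, and for a class of smooth laws, we find the exact minimax power. The best test multiplies the squared separation by a constant $J$, the value of an extremal problem on the scores of Lévy perturbations of the error law. In general $J$ is not the Fisher information $I$: for logistic and Laplace errors $1<J<I$. For exponential and Poisson errors $J$ has one and the same finite value, which lies between 1.70 and 1.82 for the uniform kernel.

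**Mathematics Subject Classification.** 62G10, 62G20, 60G51.

*Keywords and phrases.* Kernel-based tests, asymptotic minimaxity, non-Gaussian regression, Fisher information, infinite divisibility.

## 1. Introduction

Let the observations be
$$Y_i=s_i+\xi_i,\qquad s_i=S(i/n),\quad 1\le i\le n. \tag{1.1}$$
The errors are independent and have a known law $G$ with $E\xi=0$, $E\xi^2=1$ and $E\xi^4<\infty$. The hypothesis is $s=0$. Fix a bounded even kernel $K$ that vanishes outside $[-1,1]$ and has integral one. For a bandwidth $h=h_n$ put
$$T_n(s)=\int_0^1\Big(\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-i/n}{h}\Big)s_i\Big)^2dt,\qquad \Im_n=\{s:T_n(s)>\rho_n\}.$$
The kernel-based test rejects for large $T_n(Y)$, and $\Im_n$ is the set of alternatives. Throughout we assume
$$h\to0,\qquad nh\to\infty,\qquad nh^{1/2}\rho_n\to a\in(0,\infty). \tag{1.2}$$

Such statistics go back to Bickel and Rosenblatt [1]; for regression see Hall [6]. Ermakov [2, Theorem 2.2] proved that the test is asymptotically minimax for its own set of alternatives if the errors are Gaussian and $nh^{3/2+\omega}\to\infty$ for some $\omega>0$. His Remark 2.2.2 expects the power formula to hold in much wider models and names the lower bounds as the harder part. The later treatment of kernel tests in [3] stays in Gaussian white noise. Recent work such as Li and Yuan [8] and Hagrass and Sriperumbudur [5] concerns separation rates under smoothness assumptions.

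Results on smooth signals suggest what non-Gaussian errors should change. For regular error densities, regression with a smooth signal is asymptotically equivalent to white noise of variance $1/(nI)$, where $I$ is the Fisher information (Grama and Nussbaum [4]). One would therefore expect the best test to gain the factor $I$ in $\rho_n$. For densities with jumps the limit is a Poisson boundary model (Meister and Reiß [9]), in which testing rates are faster than the Gaussian ones (Reiß and Wahl [10]). There one would expect an unbounded gain.

For the sets $\Im_n$ both expectations fail. We prove a lower bound showing that the gain is strictly less than $I$ for logistic and Laplace errors. For exponential errors and any log-concave kernel it is less than 2.05. We also construct tests that attain the bound.

The obstacle is a class of rough signals. Divide the sample into $1/h$ windows and choose about $h^{-1/2}$ of them. In each chosen window place about $(nh)^{1/2}$ isolated spikes of constant order. Then $T_n(s)\asymp\rho_n$. Each chosen window, and also the pooled sample, is perturbed by an amount comparable with its noise. Such signals therefore affect the exact constant.

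The reduction of a testing problem to the minimization of a Hilbert norm of priors, with kernel $e^{uv}-1$, is the method of Ingster and Suslina [7]. Priors with about $\sqrt N$ positive coordinates out of $N$ are familiar from testing against an orthant (see Wei, Wainwright and Guntuboyina [14]). The averaging step in Lemma 3.3 is related to the randomized shifts of Shamov [12]. The new elements here are the cone of local perturbations, a test that is valid uniformly over all rough signals, and the comparison of the resulting constant with $1$ and $I$.

**Remark 1.1.** The alternatives in [2] satisfy a side condition, numbered (2.12) there, that kernel sums of $S$ approximate kernel integrals. It does not restrict $s\in\Im_n$. Indeed, $S$ may take the value $s_i$ at $i/n$ and carry the mass $s_i/n$ arbitrarily close to that point. We make no claim about the intersections of $\Im_n$ with Sobolev balls.

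Constants are denoted by $C$ and may change from line to line. We put $K_2=K*K$ and $\sigma^2=2\int K_2^2$, and we define $x_\alpha$ by $\Phi(x_\alpha)=1-\alpha$. A hat denotes the Fourier transform, $\hat G(\omega)=Ee^{i\omega\xi}$. Let $H$ be the space of real functions in $L_2(G)$ with mean zero, and let $\iota\in H$ be the function $\iota(x)=x$.

## 2. Main results

### 2.1. Minimax type II error probabilities

A *Lévy exponent* is a function $\psi$ such that $Ee^{i\omega X_t}=e^{t\psi(\omega)}$ for some Lévy process $X$. Define
$$\mathcal V=\{v\in H:\ \widehat{vG}=\psi\hat G\ \text{ for some Lévy exponent }\psi\}.$$
Thus $v$ is the score at $t=0$ of the laws of $\xi+X_t$. Call $v\in H$ a *spike score* if $X$ can be taken compound Poisson, that is, if
$$vG=G*\nu-\nu(\mathbb R)G \tag{2.1}$$
for a finite measure $\nu\ge0$. Let $\mathcal V_0$ be the closure of the set of spike scores. By Lemma 3.1, $\mathcal V_0\subset\mathcal V$ are closed convex cones.

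Let $\mathcal W\subset H$ be a closed convex cone. A *bump* is a compactly supported $u\in L_2(\mathbb R;H)$ with values in $\mathcal W$. A *mixture* is a finitely supported positive measure $\Pi$ on bumps, of arbitrary total mass. Put
$$Q(u)=\int\langle K*u(t),\iota\rangle^2dt,\qquad \Pi(Q)=\int Q\,d\Pi,$$
$$[\Pi,\Pi']=\iint\int_{\mathbb R}\big(e^{\langle u,\,u'(\cdot-t)\rangle}-1\big)\,dt\,\Pi(du)\Pi'(du'),$$
$$J(\mathcal W)=\sigma\inf\big\{[\Pi,\Pi]^{1/2}:\ \Pi(Q)=1\big\},\qquad\inf\emptyset=\infty. \tag{2.2}$$
Write $J=J(\mathcal V)$ and $J_0=J(\mathcal V_0)$, so that $J\le J_0$.

The two constants coincide under any one of the following assumptions.

**A1.** $G$ is concentrated on a shifted lattice.

**A2.** $G$ has a density $g$ that vanishes outside $\Omega$, and $\log g$ is Lipschitz on $\Omega$. Here $\Omega$ is the line or a closed half-line.

**A3.** For small $|t|$ the function $v_t=d(G*\delta_t)/dG-1$ exists and belongs to $H$. Moreover $v_t=t\ell+t^2w/2+o(t^2)$ in $H$ for some $\ell,w\in H$.

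After standardization, Poisson and geometric laws satisfy A1. Logistic, Laplace and exponential laws satisfy A2, as do Student laws with more than four degrees of freedom. Normal and Gumbel laws satisfy A3.

Fix $0<\alpha<1$. Let $\beta_n^*$ be the infimum, over all tests of level $\alpha$, of the maximal type II error probability on $\Im_n$.

**Theorem 2.1.** *Assume (1.1) and (1.2). The test that rejects when $nh^{1/2}(T_n(Y)-E_0T_n(Y))>\sigma x_\alpha$ has level $\alpha+o(1)$. Its maximal type II error probability on $\Im_n$ tends to $\Phi(x_\alpha-a/\sigma)$. Moreover,*
$$\Phi(x_\alpha-J_0a/\sigma)\le\liminf\beta_n^*\le\limsup\beta_n^*\le\Phi(x_\alpha-Ja/\sigma). \tag{2.3}$$
*If one of A1–A3 holds, then $J_0=J$ and $\beta_n^*\to\Phi(x_\alpha-Ja/\sigma)$.*

So, when $J_0=J<\infty$, the best test reaches at separation $\rho_n/J$ the power that the kernel-based test has at $\rho_n$.

### 2.2. Comparison with the variance and the Fisher information

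**Theorem 2.2.** *If $G$ is normal, then $J=J_0=1$. Otherwise $J>1$. Hence, under (1.1) and (1.2), the kernel-based test is asymptotically minimax if and only if $G$ is normal.*

**Theorem 2.3.** *Let $G$ have an absolutely continuous density $g$ with $\ell=-g'/g\in H$, and put $I=\|\ell\|^2$. Then $J\le I$. Equality holds if and only if $\langle v,\ell\rangle=I\langle v,\iota\rangle$ for all $v\in\mathcal V$. If A2 holds with $\Omega=\mathbb R$, then*
$$1<J=J_0<I.$$

### 2.3. One-sided errors

Let $J_+=J(\{t\iota:t\ge0\})$. This constant is finite and depends only on $K$. Put
$$U^2=\inf_{z>0}\frac{2\int(e^{zK_2(t)}-1)\,dt}{z^2\int K_2^2(t)\,dt},\qquad c_*=\min_{t>0}\frac{e^t-1}{t^2}=1.544\ldots$$

**Theorem 2.4.** *Let $G$ be infinitely divisible, with support bounded on one side. Then $J_0=J_+$. In particular, $\beta_n^*\to\Phi(x_\alpha-J_+a/\sigma)$ for standardized exponential, Poisson and geometric errors. If $K\ge0$, then*
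$$2c_*/U\le J_+\le U. \tag{2.4}$$
*For the uniform kernel $1.70<J_+<1.82$. For every log-concave kernel $1.50<J_+<2.05$.*

The last theorem identifies, up to a constant factor, the quantity that replaces the Fisher information. It is the least information of a Lévy perturbation that moves the mean at unit speed:
$$I_*=\inf\{\|v\|^2:\ v\in\mathcal V,\ |\langle v,\iota\rangle|=1\}.$$

**Theorem 2.5.** *If $K\ge0$, then $I_*/2\le J\le J_+I_*$.*

## 3. Proof of Theorem 2.1

We prove the upper bound first and then the lower bound. The lemmas are proved at the end of the section.

Put $m=nh$, $N=1/h$ and
$$Q_n(s)=nT_n(s)=\int_0^N\Big(m^{-1/2}\sum_iK(t-i/m)s_i\Big)^2dt=s^TAs.$$
The alternatives are given by $Q_n(s)>n\rho_n$, and $n\rho_n\sim a\sqrt N$. The entries $A_{ii'}$ are $O(1/m)$ and vanish for $|i-i'|>2m$. They equal $m^{-1}K_2((i-i')/m)$ if $m\le i\le n-m$. Hence $\|A\|\le C$, and
$$Q_n(s+\xi)-Q_n(\xi)\ \text{ has mean }Q_n(s)\text{ and variance }4|As|^2\le CQ_n(s). \tag{3.1}$$

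For a vector $u$ in a Hilbert space, let $e(u)=(u^{\otimes p}/\sqrt{p!})_{p\ge1}$. Then $\langle e(u),e(u')\rangle=e^{\langle u,u'\rangle}-1$. Put $y_\Pi=\int e(u)\,\Pi(du)$.

**Lemma 3.1.** *Let $\psi_j$ be Lévy exponents and $v\in H$. If $\psi_j\hat G\to\widehat{vG}$ at all rational points, then $v\in\mathcal V$. In particular $\mathcal V$ is closed.*

**Lemma 3.2.** *The form $[\cdot,\cdot]$ is nonnegative definite, and*
$$J(\mathcal W)^2/\sigma^2=\inf L\|y_\Pi\|^2=\inf\,(L+2)\|y_\Pi\|^2. \tag{3.2}$$
*The infima are over integers $L\ge1$ and mixtures of bumps supported in $[0,L]$ with $\Pi(Q)=1$.*

### Upper bound

We add to $Q_n(Y)$ a correction whose mean does not decrease under any signal. The correction is chosen to reduce the variance under the hypothesis.

Fix integers $L,D$. Put $k=LD$ and $E_c=[(c-1)/D,c/D)$ for $1\le c\le k$. Identify $u\in H^k$ isometrically with the function $\sqrt D\sum_cu_c1_{E_c}$. Then $Q(u)$ equals
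$$q(u)=\sum_{c,c'}q_{cc'}\bar u_c\bar u_{c'},\qquad \bar u_c=\langle u_c,\iota\rangle,\quad q_{cc'}=D\int_{E_c}\int_{E_{c'}}K_2(t-t')\,dt\,dt'.$$

Let $\phi_1=\iota$. Let $\phi_2,\phi_3,\dots$ list the functions $\cos\omega x$ and $\sin\omega x$ with rational $\omega$, centred by their $G$-means. The span of the $\phi_l$ is dense in $H$. In $\mathbb R^{\mathbb N}$, with coordinatewise convergence, take the closed convex cone generated by the sequences $(E\phi_l(\xi+t))_{l\ge1}$, $t\in\mathbb R$. Let $\Gamma$ be its $k$-th Cartesian power. For an array $u=(u_{cl})$ we define $q(u)$ by taking $\bar u_c=u_{c1}$.

Let $\Sigma_d$ be the covariance matrix of $\phi_1(\xi),\dots,\phi_d(\xi)$, and let $M_d=(\Sigma_d+d^{-1}\mathrm{Id})^{-1/2}$. Put
$$P_du=\big(M_d(u_{c1},\dots,u_{cd})^T\big)_{c\le k}\in\mathbb R^{kd},\qquad |u|_d=|P_du|.$$
For a finite array of coefficients $\theta$, write $\theta\phi=(\sum_l\theta_{cl}\phi_l)_c\in H^k$. The seminorm $|\cdot|_d$ is dual to the norm $(\|\theta\phi\|^2+|\theta|^2/d)^{1/2}$ on arrays that vanish for $l>d$. Hence it increases with $d$.

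By the Riesz theorem, an array with $\sup_d|u|_d<\infty$ has the form $u_{cl}=\langle v_c,\phi_l\rangle$, where $v\in H^k$ and $\|v\|\le\sup_d|u|_d$. We identify $u$ with $v$. The same statements hold for sequences of tensors, with the induced seminorms $\|\cdot\|_d$. Since
$$\int\big(Ee^{i\omega(\xi+t)}-\hat G(\omega)\big)\nu(dt)=\hat G(\omega)\int(e^{i\omega t}-1)\,\nu(dt),$$
Lemma 3.1 gives
$$\Gamma\cap H^k\subset\mathcal V^k. \tag{3.3}$$

Let $\lambda_d$ be the infimum of $\|y_\Pi\|_d^2$ over finitely supported measures $\Pi\ge0$ on $\Gamma$ with $\Pi(q)\ge1$. These numbers are positive, finite and nondecreasing.

**Lemma 3.3.** $\lim_d\lambda_d\ge J^2/(\sigma^2L)$.

We also regard $q$ as a quadratic form in $\mu=P_du$. Let $Z$ be standard normal in $\mathbb R^{kd}$.

**Lemma 3.4.** *For each $\delta>0$ there are $\epsilon>0$ and a smooth function $f$, with bounded derivatives of orders 2, 3 and 4, such that $\operatorname{Var}f(Z)\le\lambda_d^{-1}+\delta$ and*
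$$Ef(Z+\mu)-Ef(Z)\ge q(\mu)+\epsilon|\mu|^2,\qquad\mu\in P_d\Gamma.$$

Divide the sample into consecutive cells of $b=\lfloor m/D\rfloor$ observations, and group the cells into blocks of $k$ cells. The number of complete blocks is $(1+o(1))N/L$. Put $\varphi=M_d(\phi_1,\dots,\phi_d)^T$. For a complete block define
$$W=W(Y)=\Big(b^{-1/2}\sum_{i\in\text{cell }c}\varphi(Y_i)\Big)_{c\le k},\qquad\mu=E_sW\in P_d\Gamma.$$
The index $j$ will refer to the $j$-th block.

Under the hypothesis, $W$ converges in law to a centred normal vector $Z'$ whose covariance is at most $\mathrm{Id}$. Write $Z=Z'+Z''$ with independent centred normal terms, and put
$$f^*(w)=Ef(w+Z''),\qquad F=f^*-q.$$
Then $\operatorname{Var}f^*(Z')\le\operatorname{Var}f(Z)$, and
$$EF(Z'+\mu)-EF(Z')\ge\epsilon|\mu|^2,\qquad\mu\in P_d\Gamma. \tag{3.4}$$

**Lemma 3.5.** *There are vectors $\theta_n\to0$ and a constant $C_0$ with the following property. Put $F_n(w)=F(w)-\theta_n\cdot w$. For large $n$ and all $s\in\mathbb R^{kb}$, the difference $F_n(W(s+\xi))-F_n(W(\xi))$ has mean at least $\epsilon|\mu|^2/2-C_0|s|^2/b$ and variance at most $C_0(|\mu|^2+|s|^2/b)$.*

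Our test statistic is
$$V_n(Y)=Q_n(Y)+\sum_jF_n(W_j)+\frac{C_0+1}b\sum_{i=1}^nY_i^2.$$
By (3.1) and Lemma 3.5, the difference $V_n(s+\xi)-V_n(\xi)$ has mean
$$\Delta_n(s)\ge Q_n(s)+\frac\epsilon2\sum_j|\mu_j|^2+\frac{|s|^2}b$$
and variance at most $C\Delta_n(s)$. By Chebyshev's inequality, uniformly in $s\in\Im_n$,
$$V_n(s+\xi)\ge V_n(\xi)+(a-o(1))\sqrt N\quad\text{with probability }1-o(1). \tag{3.5}$$

It remains to study $V_n(\xi)$. The quadratic form $\sum_jq(W_j)$ has a matrix $A'$ with entries $q_{cc'}/b$ within blocks and zero elsewhere. Both $A$ and $A'$ have entries $O(1/m)$ that vanish for $|i-i'|>5m$. There are $O(m^2N/L)$ pairs in this band that do not lie in one complete block.

For the other pairs the entries differ by at most $m^{-1}(\omega_K(3/D)+o(1))$, where $\omega_K$ is the modulus of continuity of $K_2$. Since $E\xi^4<\infty$,
$$\limsup_nN^{-1}\operatorname{Var}\big(\xi^T(A-A')\xi\big)\le C\big(\omega_K^2(3/D)+1/L\big). \tag{3.6}$$
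Here $C$ depends only on $K$ and $G$.

Under the hypothesis, $\sum_j\theta_n\cdot W_j$ and $b^{-1}\sum_i\xi_i^2$ have variances $o(N)$. Also $E|W|^4\to E|Z'|^4$, so the variables $f^*(W)^2$ are uniformly integrable. Lindeberg's theorem therefore applies to $\sum_jf^*(W_j)$.

Now fix $0<J'<J$ and a small $\eta>0$. Choose $L,D$ so that the right side of (3.6) is below $\eta^3$. By Lemma 3.3, choose $d,\delta$ so that $(\lambda_d^{-1}+\delta)/L\le(\sigma/J')^2$. We obtain
$$N^{-1/2}\big(V_n(\xi)-EV_n(\xi)\big)=R_{1n}+R_{2n},$$
where $R_{1n}$ is asymptotically centred normal with standard deviation at most $\sigma/J'$, and $P(|R_{2n}|>\eta)\le\eta$ for large $n$.

Reject when $V_n(Y)$ exceeds its $(1-\alpha)$-quantile under the hypothesis. By (3.5), the maximal type II error probability is at most
$$\Phi\big(x_{\alpha-2\eta}-(a-2\eta)J'/\sigma\big)+\eta+o(1).$$
Letting $\eta\to0$ and $J'\uparrow J$ gives the upper bound in (2.3).

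Finally, $\operatorname{Var}q(Z')/L=2L^{-1}\sum q_{cc'}^2\to\sigma^2$ as $L,D\to\infty$. So (3.6) also shows that $N^{-1/2}(Q_n(\xi)-EQ_n(\xi))$ is asymptotically normal with variance $\sigma^2$. With (3.1), this proves the statement on the kernel-based test.

### Lower bound

We may assume $J_0<\infty$. Fix $\delta>0$. By Lemma 3.2 there is a mixture $\Pi$ on $[0,L]$ with $\Pi(Q)=1$ and
$$(L+2)\|y_\Pi\|^2<(J_0+\delta)^2/\sigma^2.$$
Both $Q(u)$ and $e(u)$ are continuous in $u$. We may therefore assume that the bumps are step functions whose values are spike scores.

Take $M\sim N/(L+2)$ blocks of $\lfloor Lm\rfloor$ indices. Separate them from each other, and from the ends of the sample, by at least $\lceil2m\rceil$ indices. Put $\kappa=(1+\delta)a\sqrt N/M$.

The prior is independent over blocks and vanishes outside them. In each block select the bump $u$ with probability $\kappa\Pi(\{u\})$, and otherwise put $s=0$. Given $u$, the coordinates in the block are independent, and the $i$-th has the law
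$$\big(1-m^{-1/2}\nu_i(\mathbb R)\big)\delta_0+m^{-1/2}\nu_i.$$
Here $\nu_i$ corresponds to $v_i=u(i/m)$ in (2.1).

Integrating $x^2$ and $x$ against (2.1) gives $\int t^2\nu_i(dt)<\infty$ and $\int t\,\nu_i(dt)=\langle v_i,\iota\rangle$. Thus, given $u$, the coordinate $s_i$ has mean $m^{-1/2}\langle v_i,\iota\rangle$ and variance $O(m^{-1/2})$. The value of $Q_n$ at the mean vector of the block is a Riemann sum converging to $Q(u)$. Its value at the centred vector has expectation $O(m^{-1/2})$.

Hence a block with bump $u$ contributes $Q(u)+o_P(1)$ to $Q_n(s)$. Because of the gaps, the contributions of the blocks add. Truncate them at a level above $\max Q(u)$ and apply Chebyshev's inequality. Since $M\kappa=(1+\delta)a\sqrt N\to\infty$, the prior probability of $\Im_n$ tends to one.

By (2.1), the likelihood ratio of a block with bump $u$ is exactly
$$\Lambda_u=\prod_i\big(1+m^{-1/2}v_i(Y_i)\big).$$
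Under the hypothesis, $\log\Lambda_u$ is asymptotically normal with mean $-\|u\|^2/2$ and variance $\|u\|^2$. Also $E_0\Lambda_u\Lambda_{u'}\to e^{\langle u,u'\rangle}$. The second moment of $\Lambda_u$ thus converges to that of its limit law, so the variables $\Lambda_u^2$ are uniformly integrable.

The full likelihood ratio is $\prod_{j\le M}(1+\kappa R_j)$, where the $R_j$ are independent copies of $\int(\Lambda_u-1)\Pi(du)$. They are centred and have uniformly integrable squares, and
$$M\kappa^2E_0R_1^2\to\tau^2=(1+\delta)^2a^2(L+2)\|y_\Pi\|^2.$$
The log-likelihood ratio is therefore asymptotically normal with mean $-\tau^2/2$ and variance $\tau^2$. The Neyman–Pearson lemma gives $\liminf\beta_n^*\ge\Phi(x_\alpha-\tau)$. Letting $\delta\to0$ proves (2.3).

The next lemma completes the proof of Theorem 2.1.

**Lemma 3.6.** *Each of A1–A3 implies $\mathcal V_0=\mathcal V$.*

### Proofs of the lemmas

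*Proof of Lemma 3.1.* Every Lévy exponent satisfies
$$|\psi(\omega+\omega')-\psi(\omega)-\psi(\omega')|\le2|\psi(\omega)\psi(\omega')|^{1/2}. \tag{3.7}$$
In the compound Poisson case this is the Schwarz inequality for $\int(e^{i\omega t}-1)(e^{i\omega't}-1)\,\nu(dt)$. The general case follows by pointwise limits.

Near zero $\hat G\ne0$. So, at rationals near zero, $\psi_j$ converges to $\widehat{vG}/\hat G$, which is continuous and vanishes at zero. By (3.7), $\psi_j$ is bounded at every rational. A subsequence converges on $\mathbb Q$ to a function $\psi$.

By (3.7) again, $\psi$ is uniformly continuous on bounded subsets of $\mathbb Q$, and it extends continuously to $\mathbb R$. Each $e^{t\psi}$ is positive definite, so $\psi$ is a Lévy exponent. By continuity $\widehat{vG}=\psi\hat G$. ∎

*Proof of Lemma 3.2.* Let $y_\Pi(t)$ correspond to the mixture shifted by $t$. The product $\langle y_\Pi(t),y_{\Pi'}(t')\rangle$ is a continuous, compactly supported function of $t-t'$. Hence
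$$[\Pi,\Pi']=\lim_{R\to\infty}R^{-1}\Big\langle\int_0^Ry_\Pi(t)dt,\int_0^Ry_{\Pi'}(t)dt\Big\rangle, \tag{3.8}$$
and the form is nonnegative definite.

Riemann sums for $R^{-1}\int_0^Ry_\Pi(t)dt$ correspond to mixtures on an interval of length $R+O(1)$, with the same value of $\Pi(Q)$. By (3.8), the last infimum in (3.2) is at most $J(\mathcal W)^2/\sigma^2$.

Conversely, let $\Pi$ live on $[0,L]$. The vectors $y_\Pi(t+jL)$, $j\in\mathbb Z$, are orthogonal. So $\|\int_0^{ML}y_\Pi(t)dt\|\le L\sqrt M\|y_\Pi\|$ for every integer $M$, and (3.8) gives $[\Pi,\Pi]\le L\|y_\Pi\|^2$. ∎

*Proof of Lemma 3.3.* Suppose $\lambda_d<\lambda<\infty$ for all $d$. Choose $\Pi_d$ on $\Gamma$ with $\Pi_d(q)=1$ and $\|y_{\Pi_d}\|_d^2\le\lambda$. We pass to subsequences without comment. The tensors of orders 1, 2 and 4 give, for $d\ge r$,
$$\Big|\int u\,d\Pi_d\Big|_r+\int\big(|u|_r^2+|u|_r^4\big)\,d\Pi_d\le C_r. \tag{3.9}$$
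Thus the laws of $|\bar u|$ under the probability measures $q\,d\Pi_d$ are tight, and they converge to a law $\varpi$. Given $0<\delta<1/2$, choose continuity points $0<\eta<\eta'$ of $\varpi$ with $\varpi(\{0\})+\varpi([\eta,\eta'])>1-\delta$.

We divide the atoms of $\Pi_d$ into three classes.

*Small atoms.* By (3.9), the set $\{|\bar u|<t,\ |u|_r>1/r\}$ contributes at most $Ct^2r^2C_r$ to $\Pi_d(q)$. Letting $d\to\infty$ and then $t\to0$, we get for each $r$
$$\liminf_d\int_{|u|_r\le1/r}q\,d\Pi_d\ge\varpi(\{0\}).$$
This remains true for $r=r_d$ tending to infinity slowly enough. Call an atom small if $|u|_{r_d}\le1/r_d$. For large $d$ the small atoms have $|\bar u|<\eta$.

*Grouped atoms.* The atoms with $\eta\le|\bar u|\le\eta'$ have total mass at most $C/\eta^2$. Group them according to a fixed finite partition of this shell in $\mathbb R^k$. Let group $j$ have mass $\pi_{jd}$ and barycentre $u_{jd}\in\Gamma$. If the partition is fine enough, replacing each group by its barycentre lowers $\Pi_d(q)$ by at most $\delta$. We may assume $\pi_{jd}\to\pi_j$. We keep only the groups with $\pi_j>0$, since the others contribute $o(1)$ to $\Pi_d(q)$.

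*Remaining atoms.* These are all the other atoms.

By Jensen's inequality, applied to each pair of groups in $\iint(e^{\langle u,u'\rangle_d}-1)\,d\Pi\,d\Pi$, replacing groups by their barycentres does not increase $\|y_\Pi\|_d$. We leave the small atoms as singletons. We form one more group from the remaining atoms and an atom at the origin, and let the mass of the latter tend to infinity. This shows that
$$y_d=\sum_j\pi_{jd}\,e(u_{jd})+\int_{\rm small}e(u)\,d\Pi_d+\Big(\int_{\rm rem}u\,d\Pi_d,0,0,\dots\Big)$$
satisfies $\|y_d\|_d^2\le\lambda$.

By (3.9) we may assume that, coordinatewise,
$$u_{jd}\to u_j\in\Gamma,\qquad z_d=\int_{\rm small\,\cup\,rem}u\,d\Pi_d\to z\in\Gamma,\qquad B_d=\int_{\rm small}u\otimes u\,d\Pi_d\to B.$$
The tensors of order at least three from the small atoms tend to zero, again by (3.9). By Fatou's lemma,
$$y=\sum_j\pi_je(u_j)+(z,B/\sqrt2,0,\dots)$$
has $\|y\|_r^2\le\lambda$ for every $r$.

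The second component of $y$ is a sum of nonnegative definite tensors, so each of them has bounded seminorms. Hence $u_j\in H^k$, and $B$ is a nonnegative Hilbert–Schmidt operator on $H^k$. The first component then gives $z\in H^k$. Thus $\|y\|^2\le\lambda$, and $u_j,z\in\mathcal V^k$ by (3.3).

Fix a finite array $\theta$ and $t\in\mathbb R$. For large $d$ we have $1+t\,\theta\cdot u>0$ on all small atoms. Therefore $z_d+tB_d\theta\in\Gamma$, and in the limit $z+tB\theta\in\Gamma$. Dividing by $|t|\to\infty$ and using (3.3), we see that the closed range of $B$ lies in $\mathcal V^k$. By the spectral theorem, $B=\sum_iw_i\otimes w_i$ with $\pm w_i\in\mathcal V^k$.

As $t\downarrow0$,
$$\frac{e(tz)}t\to(z,0,\dots),\qquad\frac{e(tw)+e(-tw)}{2t^2}\to(0,w\otimes w/\sqrt2,0,\dots).$$
So $y$ is a norm limit of vectors $y_\Pi$ with $\Pi$ on $\mathcal V^k$. The quantity $\Pi(Q)$ is a continuous linear functional of $y_\Pi$, and by construction its value at $y$ is at least $1-2\delta$. Lemma 3.2 gives $(1-2\delta)^2J^2\le\sigma^2L\lambda$. Let $\delta\to0$. ∎

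*Proof of Lemma 3.4.* We work in $L_2$ of the law of $Z$. Put $l_\mu(z)=e^{\mu\cdot z-|\mu|^2/2}-1$. Then $\langle l_\mu,l_{\mu'}\rangle=e^{\mu\cdot\mu'}-1$, and
$$\tilde f(\mu):=Ef(Z+\mu)-Ef(Z)=\langle f,l_\mu\rangle.$$
Consider the closure of the convex set of functions $\int l_\mu\,\Pi(d\mu)$, with $\Pi$ on $P_d\Gamma$ and $\Pi(q)\ge1$. Denote its element of least norm by $\lambda_df_0$, so that $\|f_0\|^2=1/\lambda_d$. For $\mu\in P_d\Gamma$ and small $t>0$, the set contains $(1-tq(\mu))\lambda_df_0+tl_\mu$. Differentiating the squared norm at $t=0$ gives $\tilde f_0(\mu)\ge q(\mu)$.

We now smooth $f_0$. Since $e^x-1\ge x$, every $f=\int l_\mu\,d\Pi$ satisfies
$$f(z)\ge z\cdot E[Zf(Z)]-\tfrac12E[|Z|^2f(Z)].$$
This inequality passes to $L_2$-limits. Thus $f_0$ is an affine function plus a function $f_1\ge0$.

Fix $\epsilon\in(0,1)$ and $R\ge1$. Take a smooth, compactly supported $f_2\ge0$ with $\|f_2-f_1\|\le\epsilon$, and put
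$$f_3(z)=f_0(z)+(f_2-f_1)(z)-z\cdot E[Z(f_2-f_1)(Z)].$$
This is an affine function plus $f_2$. Hence $\tilde f_3(\mu)\ge-C(1+|\mu|)$ for all $\mu$, with $C$ independent of $\epsilon$ and $R$. Moreover,
$$|\tilde f_3(\mu)-\tilde f_0(\mu)|\le\|f_2-f_1\|\big(e^{|\mu|^2}-1-|\mu|^2\big)^{1/2}.$$
We choose $f_2$ so close to $f_1$ that the right side is at most $\epsilon|\mu|^2$ for $|\mu|\le R$.

Let $\chi$ be the convolution of $4(|z|-1/2)_+^2$ with a smooth even density supported in $|z|\le1/4$. It is convex and even, vanishes near zero, and has bounded derivatives of orders 2, 3 and 4. It satisfies $\chi(z)\ge|z|^2$ for $|z|\ge1$.

Put $\chi_R(z)=R^2\chi(z/R)$. Then $\|\chi_R\|\to0$ as $R\to\infty$. The function $\tilde\chi_R$ is convex, even and zero at the origin, so it is nonnegative. For large $R$, Jensen's inequality gives $\tilde\chi_R(\mu)\ge|\mu|^2/2$ when $|\mu|>R$.

Consequently $f=f_3+C_1\chi_R+2\epsilon|z|^2$ satisfies the required inequality, with $C_1$ independent of $\epsilon$ and $R$. Its standard deviation is at most $\lambda_d^{-1/2}+C\epsilon+C_1\|\chi_R\|$. Take $\epsilon$ small and $R$ large. ∎

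*Proof of Lemma 3.5.* Let $\zeta_i(t)\in\mathbb R^{kd}$ have the entry $b^{-1/2}(\varphi(\xi_i+t)-E\varphi(\xi_i+t))$ in the place of the cell containing $i$, and zeros elsewhere. Treating $\mu$ for the moment as a free variable, put
$$\Psi(s,\mu)=EF\Big(\mu+\sum_i\zeta_i(s_i)\Big).$$
Uniformly in $t$ we have $E|\zeta_i(t)|\le Cb^{-1/2}$. The derivatives $\zeta_i'$ and $\zeta_i''$ are centred and bounded by $Cb^{-1/2}$.

Suppose an expectation contains exactly one such derivative with index $i$. We may then subtract from the accompanying derivative of $F$ its value with $\zeta_i$ deleted from the argument. This gains a factor $b^{-1/2}$, and it can be done for two different indices at once. Writing $\partial_i=\partial/\partial s_i$, we obtain, uniformly in $(s,\mu)$,
$$|\partial_i\Psi|+|\nabla_\mu\partial_i\Psi|+|\partial_i^2\Psi|\le C/b,\qquad|\partial_i\partial_{i'}\Psi|\le C/b^2\quad(i\ne i').$$

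Now let $\mu=E_sW$. By symmetry, $\partial_i\Psi(0,\mu)$ depends only on the cell of $i$. Each cell sum $b^{-1/2}\sum s_i$ is a fixed linear function of $\mu$, because $\phi_1=\iota$. Taylor's formula in $s$ therefore gives
$$\Psi(s,\mu)=\Psi(0,\mu)+\theta_n'\cdot\mu+O\big(b^{-1/2}|\mu|^2+|s|^2/b\big),$$
where $\theta_n'=O(b^{-1/2})$ does not depend on $s$.

Consider the function $\Psi(0,\mu)-EF(Z'+\mu)$. By the central limit theorem, its gradient $\theta_n''$ at zero tends to zero. Its Hessian tends to zero uniformly, since $\nabla^2F$ is bounded and Lipschitz. With $\theta_n=\theta_n'+\theta_n''$, the bound on the mean follows from (3.4).

For the variance, write $W(s+\xi)=\mu+W_0+\Xi$, where $W_0=W(\xi)$ and $\Xi=\sum_i(\zeta_i(s_i)-\zeta_i(0))$. The linear part of $\varphi$ cancels in $\Xi$. So its summands are independent, centred and bounded by $Cb^{-1/2}\min(|s_i|,1)$. Hence $E|\Xi|^4\le Cr^2$, where $r=b^{-1}\sum\min(s_i^2,1)\le k$. Finally,
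$$|F_n(\mu+W_0+\Xi)-F_n(W_0)-F_n(\mu)+F_n(0)|\le C|\mu||W_0|+C(1+|\mu|+|W_0|+|\Xi|)|\Xi|.$$
Since $E|W_0|^4\le C$, the right side has second moment at most $C(|\mu|^2+r)$. ∎

*Proof of Lemma 3.6.* Let $v\in\mathcal V$ have exponent $\psi$, process $X$ and Lévy measure $\nu$.

Assume A1, with lattice step $\Delta$. At $\omega=2\pi/\Delta$ we have $|\hat G|=1$ and $\widehat{vG}=0$, so $\psi(\omega)=0$. The real part of the Lévy–Khintchine formula shows that there is no Gaussian component and that $\nu$ lives on $\Delta\mathbb Z$. In particular $\nu$ is finite. The imaginary part shows that there is no drift. Thus $v$ is a spike score.

Assume A3. Then $\pm\ell=\lim_{t\downarrow0}v_{\pm t}/t$ and $w=\lim_{t\to0}(v_t+v_{-t})/t^2$ belong to $\mathcal V_0$. Their exponents are $\pm i\omega$ and $-\omega^2$. Write the Lévy–Khintchine formula with truncation at a small $t_0$, drift $\gamma_1$ and Gaussian variance $\gamma_2$. The integral in
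$$v'=\gamma_1\ell+\gamma_2w/2+\int_{|t|\le t_0}(v_t-t\ell)\,\nu(dt)$$
converges in $H$, and $v'\in\mathcal V_0$. The exponent of $v-v'$ consists of the jumps larger than $t_0$. So $v-v'$ is a spike score, and $v\in\mathcal V_0$.

Assume A2. Shifts and reflections of $G$ do not affect the assertion, so let $\Omega=\mathbb R$ or $\Omega=[0,\infty)$. Let $\mu_t$ be the law of $X_t$, with $X$ independent of $\xi$. Comparing Fourier transforms gives
$$G*\mu_t-G=\int_0^t(vG)*\mu_r\,dr. \tag{3.10}$$

If $\Omega=[0,\infty)$, then $X$ is nondecreasing. To see this, put $p(t)=P(\xi+X_t<0)$. By (3.10) and the Schwarz inequality, $p(t)\le\|v\|\int_0^tp(r)^{1/2}dr$. Using this twice gives $p(t)=O(t^{3/2})$. Since $g$ is bounded away from zero on $[0,1]$, it follows that $E\min(X_t^-,1)=O(t^{3/2})$. This expectation is subadditive in $t$, so it vanishes.

In both cases let $\mathcal H=L_2(\Omega,dx/g)$. Translation by $t$, followed by restriction to $\Omega$, has norm at most $e^{C|t|}$ on $\mathcal H$ and is strongly continuous in $t$. Let $\nu'$ be the restriction of $\nu$ to $|t|>1$, and let $\psi_1$ be the exponent with these jumps removed.

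Take a smooth density $\eta$ supported in $[-1,0]$. Then $\psi_1\hat\eta=\hat\eta_1$ for a bounded, compactly supported function $\eta_1$, and
$$g*\eta*\nu'=(vg)*\eta-g*\eta_1+\nu'(\mathbb R)\,g*\eta.$$
The restriction of the right side to $\Omega$ is in $\mathcal H$. We have $g\le Cg*\eta$, and $g*\nu'$ vanishes outside $\Omega$. Hence $v'=(g*\nu')/g-\nu'(\mathbb R)$ is a spike score.

Subtracting $v'$, we may assume that $X$ has bounded jumps. In the half-line case it is still nondecreasing. Bounded jumps imply $\sup_{t\le1}Ee^{C|X_t|}<\infty$ for every $C$ (Sato [11], Sect. 25). By (3.10), $(g*\mu_t-g)/t\to vg$ in $\mathcal H$ as $t\downarrow0$. These functions vanish outside $\Omega$, and after division by $g$ they are spike scores. Thus $v\in\mathcal V_0$. ∎

## 4. Proofs of Theorems 2.2–2.5

For $\phi\in H$, define $Q_\phi$ as $Q$ with $\phi$ in place of $\iota$. Let $\Pi$ be a mixture on $[0,L]$ and put $y_p=\int u^{\otimes p}d\Pi$, so that $\|y_\Pi\|^2=\sum_p\|y_p\|^2/p!$.

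We have $\Pi(Q_\phi)=\langle R_\phi,y_2\rangle$, where $R_\phi(t,t')=K_2(t-t')\,\phi\otimes\phi$ on $[0,L]^2$. Since $2\|R_\phi\|^2\le L\sigma^2\|\phi\|^4$,
$$\Pi(Q_\phi)\le\sigma\sqrt L\,\|\phi\|^2\|y_\Pi\|. \tag{4.1}$$
Taking $\phi=\iota$ and using Lemma 3.2, we get $J\ge1$.

Suppose next that $I<\infty$. Then $\widehat{\ell G}=i\omega\hat G$, so $\pm\ell\in\mathcal V$ and $\langle\ell,\iota\rangle=1$. Let $\Pi_t$ give the mass $(t\sigma)^{-2}$ to each of the bumps $\pm tK\ell$. Then $\Pi_t(Q)=1$, and
$$[\Pi_t,\Pi_t]=\frac4{t^4\sigma^4}\int\big(\cosh(t^2IK_2)-1\big)\to\frac{I^2}{\sigma^2}\qquad(t\to0). \tag{4.2}$$
Hence $J\le I$.

*Proof of Theorem 2.2.* The normal law has $I=1$ and satisfies A3. So $J=J_0=1$ in this case.

Suppose that both $\iota$ and $-\iota$ belong to $\mathcal V$. Their exponents are opposite near zero and have nonpositive real parts. These real parts therefore vanish near zero, so the exponent of $\iota$ is a pure drift $i\gamma\omega$. Since $\widehat{\iota G}=-i\hat G'$, we get $\hat G'=-\gamma\omega\hat G$. Thus $G$ is normal.

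If $G$ is not normal, the separation theorem therefore gives a unit vector $\phi\in H$ with $\langle\phi,v\rangle\ge0$ on $\mathcal V$ and $\langle\phi,\iota\rangle\ne0$. Put $\phi^{(j)}=1_{[j-1,j]}\phi$ and $\Theta_p=\sum_{j=1}^L(\phi^{(j)})^{\otimes p}$. Then
$$\|\Theta_p\|^2=L,\qquad\langle R_\iota,\Theta_2\rangle=L\gamma_0,\qquad\gamma_0=\langle\phi,\iota\rangle^2\|K*1_{[0,1]}\|^2>0.$$
For every bump, the number $x=\langle u,\phi^{(j)}\rangle$ is nonnegative, so $x-2x^2+x^3\ge0$. If $\Pi(Q)=1$ and $t>0$, it follows that
$$1\le t\langle\Theta_1,y_1\rangle+\langle R_\iota-2t\Theta_2,y_2\rangle+t\langle\Theta_3,y_3\rangle.$$
The Schwarz inequality now gives
$$1\le L\|y_\Pi\|^2\big(\sigma^2-8t\gamma_0+15t^2\big).$$
With $t=4\gamma_0/15$, Lemma 3.2 yields $J^{-2}\le1-16\gamma_0^2/(15\sigma^2)<1$. The statement on minimaxity follows from Theorem 2.1. ∎

*Proof of Theorem 2.3.* We have shown that $J\le I$. If $\langle v,\ell\rangle=I\langle v,\iota\rangle$ on $\mathcal V$, then $Q=Q_{\ell/I}$ on bumps. By (4.1) and Lemma 3.2, $J\ge I$.

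Suppose the identity fails for some $v\in\mathcal V$. Then $w=v-I^{-1}\langle v,\ell\rangle\ell$ belongs to $\mathcal V$, is orthogonal to $\ell$, and has $\langle w,\iota\rangle\ne0$. Let $\Pi'$ be concentrated on the bump $1_{[0,1]}w$, with $\Pi'(Q)=1$. Then $[\Pi_t,\Pi']=0$. Using the mixture $(1-r)\Pi_t+r\Pi'$ and (4.2), we get
$$J^2\le(1-r)^2I^2+r^2\sigma^2[\Pi',\Pi'].$$
The right side is less than $I^2$ for small $r>0$.

Under A2 with $\Omega=\mathbb R$, the score $\ell$ is bounded, and $v_t=g(\cdot-t)/g-1$ is a spike score for every $t$. We have $\langle v_t,\iota\rangle=t$, while $\langle v_t,\ell\rangle=E\ell(\xi+t)$ is bounded. So the identity fails, and $J<I$. Such a law is not normal, so $J>1$. Lemma 3.6 gives $J=J_0$. ∎

*Proof of Theorem 2.4.* By reflection, we may assume that the support is bounded below. Such an infinitely divisible law has the form
$$\hat G(\omega)=\exp\Big\{i\gamma\omega+\int_0^\infty(e^{i\omega t}-1)\,\nu_G(dt)\Big\}$$
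(Sato [11], Sect. 24). The mean is zero, so $\int t\,\nu_G(dt)=-\gamma<\infty$. Differentiation gives the classical size-bias identity (see Steutel and van Harn [13]):
$$\widehat{\iota G}(\omega)=\hat G(\omega)\int_0^\infty(e^{i\omega t}-1)\,t\,\nu_G(dt).$$
Hence $\iota$ is a spike score, and $J_0\le J_+$.

Conversely, (2.1) implies $G*\nu\ll G$, which forces $\nu((-\infty,0))=0$. So $\langle v,\iota\rangle\ge0$ on $\mathcal V_0$. The map $u\mapsto\langle u(\cdot),\iota\rangle\iota$ therefore sends bumps for $\mathcal V_0$ to bumps for the ray $\{t\iota:t\ge0\}$. It preserves $Q$ and acts on $y_\Pi$ as an orthogonal projection. By Lemma 3.2, $J_+\le J_0$. Exponential, Poisson and geometric laws satisfy A1 or A2, so Theorem 2.1 gives the limit of $\beta_n^*$.

Let $K\ge0$, and let $\Pi^z$ be the unit mass at the bump $\sqrt zK\iota$. Then
$$\Pi^z(Q)=z\int K_2^2,\qquad[\Pi^z,\Pi^z]=\int(e^{zK_2}-1).$$
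This gives $J_+\le U$. For any mixture $\Pi$ on the ray, the inequality $e^x-1\ge c_*x^2$, $x\ge0$, gives
$$[\Pi,\Pi^z]=\iint\big(e^{\sqrt z\langle K*u(t),\iota\rangle}-1\big)\,dt\,\Pi(du)\ge c_*z\,\Pi(Q).$$
The Schwarz inequality for $[\cdot,\cdot]$ now gives $J_+\ge2c_*/U$.

For the numerical bounds put $K_0=K_2/K_2(0)$ and take $z=2/K_2(0)$. For the uniform kernel $K_0$ is triangular, and
$$U^2\le3(e^2-3)/4<1.815^2.$$
If $K$ is log-concave, then so is $K_0$. Thus $K_0(2t)\le K_0^2(t)$, and $\int K_0\le2\int K_0^2$. Since $0\le K_0\le1$, we have $e^{2K_0}-1\le2K_0+(e^2-3)K_0^2$. Therefore
$$U^2\le(e^2+1)/2<2.049^2.$$
Both pairs of bounds follow from (2.4). ∎

*Proof of Theorem 2.5.* Let $v\in\mathcal V$ and $|\langle v,\iota\rangle|=1$. By scaling, the ray through $v$ has the constant $J_+\|v\|^2$. Hence $J\le J_+I_*$.

Let $\phi_\pm$ be the projections of $\pm\iota$ onto the cone $\mathcal V$. Then $\pm\langle\phi_\pm,\iota\rangle=\|\phi_\pm\|^2$, so $\|\phi_\pm\|^2\le1/I_*$. Also $\pm\langle v,\iota\rangle\le\langle v,\phi_\pm\rangle$ for all $v\in\mathcal V$.

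Since $K\ge0$, we have $K*u(t)\in\mathcal V$ for every bump $u$. Therefore $Q\le Q_{\phi_+}+Q_{\phi_-}$ on bumps. By (4.1) and Lemma 3.2, $J\ge I_*/2$. ∎
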